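# Accelerating Adversarial Linear Bandits with Two Persistent Candidates

Claude

*Autonomous unpublished manuscript*

## Abstract

A persistent candidate policy keeps $k$ of the $K$ actions of a linear bandit, receives $q$ uniformly random challengers in each round, and may play or retain only these $k+q$ actions. For a fixed reward parameter, Tong et al. (2026) showed that this restriction adds only $\widetilde O(K/q)$ to the regret. Their analysis needs old scores to remain valid, and it holds already for $k=1$. We allow the parameter to change arbitrarily and determine how many actions must be retained. Against an oblivious adversary in dimension $d$, two retained actions give regret $\widetilde O(\sqrt{dT}+K/q)$, which is optimal up to logarithmic factors. With one retained action, the cost of partial access becomes multiplicative: the regret is $\widetilde\Omega(\sqrt{TK/q})$ even for $d=2$. Against an adaptive adversary, there is a threshold at $k=\widetilde\Theta(\min\{d,K/q\})$. The regret is linear below it and $\widetilde O(\sqrt{dT}+K/q)$ above it. The two-action algorithm combines a new reward estimator, whose coefficients are bounded however uneven the action weights are, with short duels that earn back the cost of keeping an action for many rounds.

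## 1 Introduction

In a linear bandit, observations of one action are informative about the others. With $K$ actions in $\mathbb R^d$, regret $O(\sqrt{dT\log K})$ is attainable even if the reward parameter changes in every round (Bubeck et al., 2012). The standard algorithms, however, score all $K$ actions in each round and may ask to play any of them. Search structures and optimization oracles are two ways to reduce this burden (Ito et al., 2019; Yang et al., 2022; Zhu et al., 2022).

Tong et al. (2026) proposed a third. Their PC-LinUCB keeps $k$ active actions and compares them with $q$ random challengers. Its regret is that of LinUCB plus a discovery cost of order $(K/q)\log K$, and they show that a cost of order $K/q$ is necessary under this form of access. Their proof uses a fixed parameter in an essential way: an action whose upper confidence bound has dropped below the optimal reward never matters again. This leaves two questions. Is the cost still additive when any discarded action can become the best one? And what is the active set for, given that their bounds are essentially the same for all $k\le K/2$?

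There is reason to expect a multiplicative cost. A particular action is offered about once every $\tau=K/q$ rounds, so decisions about which action to hold are $\tau$ rounds out of date. Running an adversarial algorithm on batches of that length (Arora et al., 2012) gives regret of order $\sqrt{d\tau T}$. Moreover, a learner holding two actions must follow all $d$ coordinates of a moving parameter through long, correlated runs of observations.

Earlier work on restricted access does not answer these questions. Memory-bounded algorithms for experts and bandits maintain small pools of sampled actions (Peng and Zhang, 2023; Peng and Rubinstein, 2023; Braverman et al., 2026; Brukhim et al., 2026; Xing et al., 2026). They limit bits rather than access and do not use features, so under bandit feedback their regret is at least of order $\sqrt{KT}$. When only some experts may be consulted per round, the price is a multiplicative factor (Kale, 2014). A recent preprint limits the total number of distinct experts followed and separates oblivious from adaptive adversaries in that model (arXiv:2612.28113).

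We show that the cost remains additive, provided that the active set has the right size.

| Rewards | Active set | Worst-case regret | Source |
|---|---|---|---|
| Fixed parameter | $k\ge1$ | $\widetilde O(d\sqrt T+K/q)$ | Tong et al. (2026) |
| Oblivious | $k\ge2$ | $\widetilde\Theta(\sqrt{dT}+K/q)$ | Theorem 1 |
| Oblivious | $k=1$ | $\widetilde\Omega(\sqrt{TK/q})$ | Theorem 2 |
| Adaptive | $k\le c\min\{d,K/q\}$ | $\Theta(T)$ | Theorem 3(a) |
| Adaptive | $k\ge C\min\{d,K/q\}\log(KT)$ | $\widetilde\Theta(\sqrt{dT}+K/q)$ | Theorem 3(b) |

The table assumes $d\ge2$, $k+q\le K/2$ and $T\ge\max\{d,K/q\}$.

Our contributions are the following.

- We give an algorithm that retains two actions and has optimal regret, up to logarithms, against oblivious adversaries. Its amortized cost per round is within a logarithmic factor of that of PC-LinUCB.
- We construct an unbiased estimator for linear rewards with coefficients of size $\widetilde O(d)$. Its sampling distribution can be drawn from random challengers about $d$ times faster than a general distribution.
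- We show that one retained action is not enough, and we locate the threshold for adaptive adversaries up to a logarithmic factor.

Several ingredients have precedents. Two samples from exponential weights can cancel its variance term if the learner is told which of them is better (Bhaskara et al., 2023; see also Guan, 2026). Our duels obtain a similar cancellation without such hints. Feedback from a second arm is also known to help under switching costs (Shi et al., 2022), whereas we observe one reward per round. Our lower bounds adapt the multi-scale random walk of Dekel et al. (2014) and the attack on recently played actions of Peng and Rubinstein (2023).

## 2 Problem Formulation and Algorithm

### 2.1 Problem Setting

Each action $i\in[K]$ has a known feature vector $x_i\in\mathbb R^d$. We assume $K\ge3$, $T\ge2$ and, without loss of generality, $d\le K$. The mean rewards in round $t$ are
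$$r_t(i)=\langle x_i,\theta_t\rangle\in[-1,1].$$
An *oblivious* adversary fixes $\theta_1,\dots,\theta_T$ in advance. An *adaptive* adversary chooses $\theta_t$ as a function of the earlier plays and rewards. After playing $I_t$, the learner observes only a reward $Y_t\in[-1,1]$ with conditional mean $r_t(I_t)$. The law of $Y_t$ may depend on $I_t$ and on earlier plays and rewards, but on nothing else. The pseudo-regret is
$$\overline R_T=\max_{i\in[K]}\ \mathbb E\sum_{t=1}^T\bigl(r_t(i)-r_t(I_t)\bigr).$$

We use the policy class of Tong et al. (2026, Section 4.1). Fix $1\le k<K$, $1\le q\le K-k$, and an arbitrary initial active set $\mathcal A_0$ of size $k$. In round $t$, the challenger set $\mathcal R_t$ is a uniformly random $q$-subset of $[K]\setminus\mathcal A_{t-1}$. A *$(k,q)$-policy* must choose both $I_t$ and the next $k$-element active set $\mathcal A_t$ from
$$\mathcal D_t=\mathcal A_{t-1}\cup\mathcal R_t.$$
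Like PC-LinUCB, it may store scores for inactive actions.

Write $n=d+1$ and $z_i=(x_i,1)\in\mathbb R^n$. A function on $[K]$ is *affine* if it has the form $i\mapsto\langle z_i,\vartheta\rangle$. For a nonnegative vector $\sigma$, let $|\sigma|=\sum_a\sigma(a)$. Throughout,
$$L=\lfloor\log_2(KT)\rfloor+1,\qquad N=8nL.$$

### 2.2 Sampling and Reward Estimation

Random challengers can simulate any sampling rule that asks for each action rarely enough. Both lemmas below are proved in Appendix A.

**Lemma 1 (Sampling from challengers).** *Let $\sigma\ge0$ be determined before round $t$, with $|\sigma|\le1/2$ and $\sigma(a)\le q/(2K)$ for all $a$. There is a rule that returns either a member of $\mathcal D_t$ or nothing, and that returns each $a\in[K]$ with conditional probability exactly $\sigma(a)$.*

A sample from a general distribution thus takes about $K/q$ rounds. A sample from a distribution with entries $O(1/d)$ takes about $1+K/(qd)$ rounds. The next lemma provides a distribution of the second kind from which all rewards can be reconstructed.

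**Lemma 2 (Bounded interpolation).** *Let $p$ be a probability vector with $\min_i p(i)\ge1/(KT)$. There are a positive vector $\nu$ and a matrix $\kappa$ such that, for all $i,a\in[K]$:*

*(a) $|\nu|\le3/4$ and $\nu(a)\le1/(2n)$;*

*(b) $\sum_{a}\nu(a)\kappa(i,a)f(a)=f(i)$ for every affine $f$;*

*(c) $|\kappa(i,a)|\le N$ and $\sum_a\nu(a)\kappa(i,a)^2\le N$;*

*(d) $\nu(a)\sum_i p(i)\kappa(i,a)^2\le Np(a)$.*

The usual least-squares estimator has very large coefficients for actions far from the bulk of $p$. These are harmful when one sampled action is observed for many rounds. Part (c) removes them. Part (d) bounds the estimation error caused by action $a$ in terms of its weight $p(a)$, which is the form that duels can repay.

### 2.3 Probe-and-Duel

One slot of the active set holds an *anchor*, which changes slowly. The other holds an action that is compared with the anchor. Any further slots are filled arbitrarily. To *compare $a$ with $b$ at rate $u\le1/2$* in round $t$, toss a coin of bias $u$. On heads, play $a$ and set $\widehat g_t=Y_t/u$. On tails, play $b$ and set $\widehat g_t=-Y_t/(1-u)$. Conditionally on the past,
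$$\mathbb E\,\widehat g_t=r_t(a)-r_t(b),\qquad \mathbb E\,\widehat g_t^{\,2}\le 2/u,\qquad|\widehat g_t|\le1/u.\tag{1}$$

The parameters are
$$h=\max\Bigl\{2,\frac{2K}{qn}\Bigr\},\qquad H=\lceil2hL\rceil,\qquad\varepsilon=\frac1{2n},\qquad\rho=\frac{1-\varepsilon}8,$$
$$\eta=\min\Bigl\{\frac1{\sqrt{NT}},\frac1{10^5LNH}\Bigr\},\qquad\lambda=2000\,\eta N,\qquad\gamma=12\,\eta LN.$$
Since $L\ge3$, they satisfy $\lambda H\le1/64$ and $\gamma H\le1/4$. Constants are not optimized.

**Weights.** Time is divided into epochs $m=1,2,\dots$, and epoch $m$ produces a vector $\widetilde G_m$ of estimates. Define
$$w_m(i)\propto\exp\Bigl(\eta\sum_{1\le l\le m-2}\widetilde G_l(i)\Bigr),\qquad p_m=\Bigl(1-\frac1T\Bigr)w_m+\frac1{KT}.$$
Let $(\nu_m,\kappa_m)$ be given by Lemma 2 for $p_m$, and let $\mu_m=\frac18\min\{\nu_m,p_m\}$ entrywise. With $\pi_0=p_0$ uniform, the anchor $b_m$ is drawn from
$$\pi_m=\frac{p_m-\mu_m-\rho\,\pi_{m-1}}{1-|\mu_m|-\rho}.\tag{2}$$
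The subtracted terms account for plays from the second slot. Lemma 3 shows that $\pi_m$ is a probability vector.

**Blocks.** In each round a new *block* begins with probability $1/h$. A block of epoch $m$ carries one of three labels:

- *explorer* $a$, with probability $\nu_m(a)$ for each $a$;
- *successor* $a$, with probability $\varepsilon\pi_{m+1}(a)$ for each $a$;
- *blank*, with the remaining probability.

To implement this, apply Lemma 1 to $\sigma=(\nu_m+\varepsilon\pi_{m+1})/h$. Its entries are at most $1/(nh)\le q/(2K)$, and $|\sigma|\le1/h\le1/2$. A further coin decides whether a returned action is an explorer or a successor. If nothing is returned, a coin decides whether a blank block begins.

**Algorithm 1: Probe-and-Duel**

1. Apply Lemma 1 to $q\pi_0/(2K)$ in each round until it returns an action $b_0$, and retain it. Obtain $b_1\sim\pi_1$ in the same way. Play arbitrarily until the first block begins.
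2. At the start of epoch $m$, choose *duel mode* or *probe mode* by a fair coin. Treat each block $B$ of the epoch by the first rule that applies.
   - **Successor $a$.** Store $b_{m+1}=a$ in the second slot and play $b_m$ throughout $B$. The epoch ends with $B$.
   - **Duel mode.** Compare $b_{m-1}$ with $b_m$ at rate $u_t$. The rate is $1/4$ in the first round of $B$, and $u_{t+1}$ is the projection of $u_t+\lambda\widehat g_t$ onto $[1/8,3/8]$.
   - **Explorer $a$.** Store $a$ in the second slot. Throughout $B$, compare it with $b_m$ at rate
   $$u_m(a)=\gamma+\tfrac14\min\{1,p_m(a)/\nu_m(a)\}.$$
   Set $X_B(i)=\kappa_m(i,a)\sum_{t\in B}\widehat g_t$.
   - **Otherwise.** Play $b_m$.
3. With $X_B=0$ wherever it was not defined, set $\widehat G_m=2\sum_{B\in m}X_B$. Obtain $\widetilde G_m$ by clipping each entry to $[-1/(6\eta),1/(6\eta)]$.
4. If an epoch has had $N$ blocks without a successor, *stop* and play arbitrarily from then on.

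The vector $\widetilde G_m$ is known as soon as the successor block of epoch $m$ begins. Hence the label probabilities for the next block are always available in time.

**Computational cost.** The construction in Lemma 2 takes $O(Kd^2L)$ operations. It represents $\kappa$ by at most $L$ matrices of size $n\times n$, so $\widehat G_m$ can be computed within the same bound. The expected number of epochs is at most $1+\varepsilon T/h\le1+qT/(4K)$. The total expected cost is therefore $O((K+qT)d^2L)$, or $O(qd^2\log(KT))$ per round after initialization.

## 3 Regret Analysis

### 3.1 Main Result

**Theorem 1 (Two candidates suffice).** *Let $k\ge2$ and $1\le q\le K-k$. Algorithm 1 is a $(k,q)$-policy, and against every oblivious adversary*
$$\overline R_T\le C\sqrt{dT}\,\log^{3/2}(KT)+C\Bigl(d+\frac Kq\Bigr)\log^4K,$$
*where $C$ is an absolute constant.*

The second term does not depend on the horizon. The bound is optimal up to logarithms when $k+q\le K/2$ and $T\ge\max\{d,K/q\}$. Indeed, $\Omega(\sqrt{dT})$ regret is necessary with unrestricted access (Auer et al., 2002). Also, $\Omega(K/q)$ regret is necessary when an initially inactive action is best by a constant gap (Tong et al., 2026, Theorem 3).

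### 3.2 Proof Sketch

Let $G_B(i)=\sum_{t\in B}r_t(i)$. For a block $B$ of epoch $m$, let $V_B$ be the variance of $G_B(i)$ under $i\sim p_m$, and set
$$\mathcal V=\mathbb E\sum_BV_B.$$
This quantity measures how persistently the likely actions differ within blocks. It can be of order $hT$. It appears once as a cost and once as a gain.

**Cost of estimation.** Each explorer is observed for a whole block, and the weights are frozen for a whole epoch. Lemma 2 shows that the resulting second-order term of exponential weights is $O(\eta N(\mathcal V+T))$. A learner that drew its actions from $p_m$ would therefore have regret
$$O\bigl(\eta^{-1}\log K+\eta NT+\eta N\mathcal V\bigr).$$
The last term is the multiplicative cost of batching.

**Gain from duels.** Let $g_t$ be the difference between the mean rewards of the two duelling actions. The rate $u_t$ is linear in unbiased estimates of the earlier $g_s$. Adapting the rate therefore gains, in expectation,
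$$\lambda\sum_{s<t}g_sg_t=\frac\lambda2\Bigl(\sum_tg_t\Bigr)^2-\frac\lambda2\sum_tg_t^2.\tag{3}$$
The two actions are independent, and their laws are comparable to $p_m$. The total gain is thus at least $\lambda\mathcal V/11-\lambda T$.

**Cancellation.** By (2), the average play is exactly $p_m$, apart from this adaptation and the small rate $\gamma$. Since $\lambda$ is a large multiple of $\eta N$, the gain cancels the term $\eta N\mathcal V$. The challenger budget then enters only through the constraint $\eta\lesssim1/(LNH)$. As $NH=\widetilde O(d+K/q)$, this constraint costs an additive term. Appendix A gives the full proof.

## 4 Tradeoff Between Retention and Regret

### 4.1 One Persistent Candidate

With one slot, two rare actions can be compared only at the moments when one of them is a challenger. A fluctuation shared by both actions can hide their difference at all other times.

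**Theorem 2 (One candidate is not enough).** *Let $k=1$, $d\ge2$ and $T\ge K/q$. There are features such that every $(1,q)$-policy has, against some oblivious adversary,*
$$\overline R_T\ge\frac{\sqrt{TK/q}}{1920\,(1+\log_2T)^{3/2}}.$$

The proof is in Appendix B. The rate is that of a two-armed bandit with a budget of $qT/K$ switches (Altschuler and Talwar, 2018).

### 4.2 Adaptive Adversaries

An adaptive adversary can infer the active set from the plays and lower the rewards of its members. To resist this, the active set must either represent the whole action distribution or supply a fresh action in every round.

**Theorem 3 (Threshold for adaptive adversaries).**

*(a) Suppose $k\le\min\{d/8,\ (K-k)/(64q)\}$ and $T\ge K/q$. There are features and an adaptive adversary against which every $(k,q)$-policy has $\overline R_T\ge T/4$.*

*(b) There is an absolute constant $C$ with the following property. If $k\ge C\min\{d\log(2d),\ (K/q)\log(KT)\}$, then for all features some $(k,q)$-policy has, against every adaptive adversary,*
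$$\overline R_T\le C\sqrt{dT}\,\log(KT)+C\,\frac Kq\log^3(KT).$$

The proof is in Appendix C.

### 4.3 The Roles of $k$ and $q$

The challenger budget $q$ sets the size of the discovery cost. The active-set size $k$ determines the adversaries against which that cost is additive. Once $k$ passes the relevant threshold, increasing it up to $K/2-q$ improves the worst-case regret by at most logarithmic factors.

In terms of the acceleration factor $\mathsf S=K/(k+q)$ of Tong et al., Theorem 1 with $k=2$ gives regret $\widetilde O(\sqrt{dT}+\mathsf S)$. Up to logarithms, an acceleration of $\sqrt{dT}$ is therefore free even when the reward parameter changes in every round.

## 5 Limitations

Our upper bounds concern expected regret with bounded rewards, whereas PC-LinUCB has high-probability and gap-dependent guarantees. The constants and logarithmic factors are large, the running time is amortized, and we report no experiments. The features are fixed and the comparator is a single action, so the results do not cover contextual problems with changing features.

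## References

- J. Altschuler and K. Talwar. Online learning over a finite action set with limited switching. COLT, 2018.
- R. Arora, O. Dekel, and A. Tewari. Online bandit learning against an adaptive adversary: from regret to policy regret. ICML, 2012.
- P. Auer, N. Cesa-Bianchi, Y. Freund, and R. Schapire. The nonstochastic multiarmed bandit problem. SIAM J. Comput., 2002.
- A. Bhaskara, S. Gollapudi, S. Im, K. Kollias, and K. Munagala. Online learning and bandits with queried hints. ITCS, 2023.
- V. Braverman, S. Garg, C. Wang, D. Woodruff, and S. Zhou. Online learning with limited information in the sliding window model. arXiv:2601.03533, 2026.
- N. Brukhim, N. Cesa-Bianchi, and C. Ciliberto. Lookahead identification in adversarial bandits: accuracy and memory bounds. arXiv:2603.00803, 2026.
- S. Bubeck, N. Cesa-Bianchi, and S. Kakade. Towards minimax policies for online linear optimization with bandit feedback. COLT, 2012.
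- M. Cohen and R. Peng. $\ell_p$ row sampling by Lewis weights. STOC, 2015.
- O. Dekel, J. Ding, T. Koren, and Y. Peres. Bandits with switching costs: $T^{2/3}$ regret. STOC, 2014.
- Y. Guan. Bandits with probing: optimal coverage and the role of feedback. arXiv:2609.15248, 2026.
- S. Ito, D. Hatano, H. Sumita, K. Takemura, T. Fukunaga, N. Kakimura, and K. Kawarabayashi. Oracle-efficient algorithms for online linear optimization with bandit feedback. NeurIPS, 2019.
- S. Kale. Multiarmed bandits with limited expert advice. COLT, 2014.
- J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. Canad. J. Math., 1960.
- B. Peng and A. Rubinstein. Near optimal memory-regret tradeoff for online learning. FOCS, 2023.
- B. Peng and F. Zhang. Online prediction in sub-linear space. SODA, 2023.
- M. Shi, X. Lin, and L. Jiao. Power-of-2-arms for bandit learning with switching costs. MobiHoc, 2022.
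- B. Tong, D. Korovaitceva, M. Sheshukova, S. Samsonov, and J. Komiyama. Accelerating linear bandits with persistent candidate sets. arXiv:2610.13407, 2026.
- J. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math., 2012.
- S. Xing, K. Wu, H. He, Y. Guo, and Y. Shi. Agentic group evolution for frontier scientific discovery, Appendix D. arXiv:2612.00750, 2026.
- S. Yang, T. Ren, S. Shakkottai, E. Price, I. Dhillon, and S. Sanghavi. Linear bandit algorithms with sublinear time complexity. ICML, 2022.
- Y. Zhu, D. Foster, J. Langford, and P. Mineiro. Contextual bandits with large action spaces: made practical. ICML, 2022.
- *A few experts suffice: near-optimal (private) online learning with limited subscriptions.* arXiv:2612.28113, 2026.

## Appendix A: Proof of the Regret Upper Bound

### A.1 Sampling and Interpolation

**Proof of Lemma 1.** We first generate $q$ independent uniform draws from $[K]$, all lying in $\mathcal D_t$. Suppose $u$ challengers have been used so far. With probability $(k+u)/K$, draw uniformly from the active actions and the used challengers. Otherwise draw a uniformly random unused challenger. Given the earlier draws, the unused challengers form a uniform subset of the other $K-k-u$ actions. Each draw is therefore conditionally uniform on $[K]$.

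We may assume $|\sigma|>0$. Since $|\sigma|\le1/2$,
$$1-(1-2|\sigma|/q)^q\ge1-e^{-2|\sigma|}\ge|\sigma|.$$
Hence some $s\in[0,2/q]$ satisfies $1-(1-s|\sigma|)^q=|\sigma|$. Accept a draw $a$ with probability $sK\sigma(a)\le1$, and return the first accepted draw. Some draw is accepted with probability $|\sigma|$, and the first accepted draw has law $\sigma/|\sigma|$. ∎

**Proof of Lemma 2.** We construct nested sets $[K]=S_1\supseteq S_2\supseteq\cdots$. Given a nonempty $S_j$, let $W_j=\sum_{a\in S_j}p(a)$. Call $a\in S_j$ *$j$-heavy* if $p(a)\ge W_j/n$, and *$j$-light* otherwise. For $j$-light $i$ and $a$, define
$$M_j=\sum_{a\ j\text{-light}}p(a)z_az_a^\top,\qquad \phi_j(i,a)=z_i^\top M_j^{+}z_a,\qquad v_j(a)=\phi_j(a,a),$$
where $M_j^+$ is the pseudoinverse. Every $j$-light $z_i$ lies in the range of $M_j$. With sums over $j$-light actions, we therefore have
$$\sum_ap(a)\phi_j(i,a)z_a=z_i,\qquad\sum_ap(a)\phi_j(i,a)^2=v_j(i),\qquad\sum_ap(a)v_j(a)\le n.\tag{4}$$
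We also have $p(a)v_j(a)\le1$ and $\phi_j(i,a)^2\le v_j(i)v_j(a)$.

Let $S_{j+1}$ consist of the $j$-light actions $i$ with $v_j(i)>2n/W_j$. By (4) and Markov's inequality, $W_{j+1}\le W_j/2$. Every action has weight greater than $2^{-L}$, so at most $L$ of the sets are nonempty. The *level* of $i$ is the last $j$ with $i\in S_j$. An action of level $j$ is either $j$-heavy, or $j$-light with $v_j(i)\le2n/W_j$.

Define
$$\alpha_j(a)=\begin{cases}1,&a\text{ is }j\text{-heavy},\\ \tfrac12p(a)\bigl(v_j(a)+n/W_j\bigr),&a\text{ is }j\text{-light},\\0,&a\notin S_j,\end{cases}\qquad\nu=\frac1{2nL}\sum_j\alpha_j.$$
Then $\alpha_j\le1$ and $\alpha_1>0$. For $j$-heavy $a$ we have $1\le np(a)/W_j$, so (4) gives $|\alpha_j|\le3n/2$. This proves (a).

Let $i$ have level $j$. If $i$ is $j$-heavy, put $c(i,a)=\mathbf 1\{a=i\}$. If $i$ is $j$-light, put $c(i,a)=p(a)\phi_j(i,a)$ for $j$-light $a$, and $c(i,a)=0$ for all other $a$. Set $\kappa(i,a)=c(i,a)/\nu(a)$. Part (b) follows from the first identity in (4).

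For (c), suppose first that $i$ is $j$-light. For $j$-light $a$, the inequality of arithmetic and geometric means gives
$$|c(i,a)|\le p(a)\sqrt{2nv_j(a)/W_j}\le\sqrt2\,\alpha_j(a).$$
Moreover, $\alpha_j(a)\ge np(a)/(2W_j)$ for these $a$, so
$$\sum_{a\in S_j}\frac{c(i,a)^2}{\alpha_j(a)}\le\frac{2W_j}n\,v_j(i)\le4.$$
The bounds $|c(i,a)|\le\sqrt2\alpha_j(a)$ and $\sum_{a\in S_j}c(i,a)^2/\alpha_j(a)\le4$ are immediate when $i$ is $j$-heavy. Since $\nu\ge\alpha_j/(2nL)$, we obtain $|\kappa(i,a)|\le2\sqrt2\,nL$ and $\sum_a\nu(a)\kappa(i,a)^2\le8nL$.

For (d), fix $a$ and $j$, and sum $p(i)c(i,a)^2$ over the actions $i$ of level $j$. The sum is $0$ if $a\notin S_j$ and equals $p(a)$ if $a$ is $j$-heavy. By (4), it is at most $p(a)^2v_j(a)$ if $a$ is $j$-light. In all cases it is at most $2p(a)\alpha_j(a)$. Summing over $j$ gives
$$\sum_ip(i)c(i,a)^2\le4nL\,p(a)\nu(a),$$
and dividing by $\nu(a)$ proves (d). ∎

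### A.2 Exponential Weights

**Lemma 3 (Delayed weights).** *For every $m\ge1$, $\pi_m$ is a probability vector with $\frac12p_m\le\pi_m\le\frac43p_m$. Moreover, for every action $i^\star$,*
$$\sum_m\bigl(\widetilde G_m(i^\star)-\langle w_m,\widetilde G_m\rangle\bigr)\le\frac{\log K}\eta+8\eta\sum_m\langle p_m,\widehat G_m^2\rangle,$$
*where squares are taken entrywise.*

**Proof.** Since $|\eta\widetilde G_m|\le1/6$, consecutive vectors $w_m$ agree entrywise within a factor $e^{1/3}$. The same holds for the vectors $p_m$. Assume inductively that $0\le\pi_{m-1}\le\frac43p_{m-1}$. Then $\rho\pi_{m-1}\le p_m/3$, and also $\mu_m\le p_m/8$. The numerator in (2) thus lies between $p_m/2$ and $p_m$. The denominator is its total mass and lies in $[3/4,1]$. This proves the first claim.

The vector $w_{m+1}$ is the ordinary, undelayed exponential-weights distribution for the gain $\widetilde G_m$. The standard potential argument, using $e^x\le1+x+x^2$ for $|x|\le1$, gives
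$$\sum_m\bigl(\widetilde G_m(i^\star)-\langle w_{m+1},\widetilde G_m\rangle\bigr)\le\frac{\log K}\eta+\eta\sum_m\langle w_{m+1},\widetilde G_m^2\rangle\le\frac{\log K}\eta+2\eta\sum_m\langle w_m,\widetilde G_m^2\rangle.$$
We have $w_2=w_1$. For $m\ge2$ and $s\in[0,1]$, let $w^{(s)}\propto w_m\exp(s\eta\widetilde G_{m-1})$. Because $e^{2/3}<2$, both $w^{(s)}\le2w_m$ and $w^{(s)}\le2w_{m-1}$ hold. Therefore
$$\langle w_{m+1}-w_m,\widetilde G_m\rangle=\eta\int_0^1\operatorname{Cov}_{w^{(s)}}(\widetilde G_{m-1},\widetilde G_m)\,ds\le\eta\langle w_{m-1},\widetilde G_{m-1}^2\rangle+\eta\langle w_m,\widetilde G_m^2\rangle.$$
Adding these inequalities gives a total second-order term of $4\eta\sum_m\langle w_m,\widetilde G_m^2\rangle$. Finally, $w_m\le2p_m$ and $|\widetilde G_m|\le|\widehat G_m|$. ∎

### A.3 Conditioning on the Schedule

The *schedule* consists of the rounds in which $b_0$ and $b_1$ arrive and the rounds in which blocks begin. If the algorithm stops, we continue the schedule with independent coins. In each round, the conditional probability of the relevant event is a constant, either $q/(2K)$ or $1/h$. Conditioning on the whole schedule therefore leaves the stated laws of the labels, coins and rewards unchanged.

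Some block is longer than $H$ with probability at most $T(1-1/h)^H\le Te^{-2L}\le1/T$. In Sections A.4 and A.5 we condition on a schedule with no such block. The vectors $G_B$ are then deterministic, because the adversary is oblivious. Sums over $B$ run over the blocks processed before the algorithm stops, and $m(B)$ denotes the epoch of $B$. An unfinished final epoch is treated like any other.

Let $\mathcal H_m$ be generated by $\widetilde G_1,\dots,\widetilde G_{m-2}$ and the index of the first block of epoch $m$. It determines $w_m,p_m,\nu_m,\kappa_m,\pi_{m-1}$ and $\pi_m$. On the event that epoch $m$ begins, the following hold conditionally on $\mathcal H_m$.

- **(F1)** The anchors $b_{m-1}$ and $b_m$ and the mode of epoch $m$ are independent. The anchors have laws $\pi_{m-1}$ and $\pi_m$.
- **(F2)** The event $\{B\in m\}$ is determined before $B$ receives its label. It is independent of the two anchors and the mode.

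To see this, note that $\widetilde G_{m-2}$, and hence $\pi_m$, is fixed before the identity of $b_{m-1}$ is drawn. In addition, each block is a successor with probability $\varepsilon$ whatever has happened before. The lengths of epochs $m-1$ and $m$ thus carry no information about these anchors or the mode.

### A.4 The Gain from Duels

**Lemma 4 (Reward of the algorithm).**
$$\mathbb E\sum_B\sum_{t\in B}r_t(I_t)\ge\mathbb E\sum_B\langle p_{m(B)},G_B\rangle+\frac\lambda{11}\mathcal V-(\lambda+\gamma)T.$$

**Proof.** Condition on $\mathcal H_m$ and $\{B\in m\}$. Put $g_t=r_t(b_{m-1})-r_t(b_m)$ and $D=\sum_{t\in B}g_t$.

In a duel, $|\widehat g_t|\le8$ and $8\lambda H\le1/8$, so the projection is never active. Given the anchors, (1) yields $\mathbb E\,u_t=\frac14+\lambda\sum_{s\in B,\,s<t}g_s$. By (3) and $|g_t|\le2$, the duel's expected reward exceeds $G_B(b_m)$ by at least
$$\frac D4+\frac\lambda2D^2-2\lambda|B|.$$

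A duel takes place with probability $(1-\varepsilon)/2$, and explorer $a$ is used with probability $\nu_m(a)/2$. By (F1) and (F2), the expected reward in $B$ is at least
$$\langle\pi_m,G_B\rangle+\frac12\sum_a\nu_m(a)u_m(a)\bigl(G_B(a)-\langle\pi_m,G_B\rangle\bigr)+\rho\langle\pi_{m-1}-\pi_m,G_B\rangle+\frac{(1-\varepsilon)\lambda}4\mathbb E D^2-\lambda|B|.$$
Here $\frac12\nu_mu_m=\mu_m+\frac\gamma2\nu_m$, and the part containing $\gamma$ contributes at least $-\gamma|B|$. By (2), the remaining linear terms add up to
$$\bigl\langle(1-|\mu_m|-\rho)\pi_m+\mu_m+\rho\pi_{m-1},\,G_B\bigr\rangle=\langle p_m,G_B\rangle.$$

Since $b_m$ is independent of $b_{m-1}$ and $\pi_m\ge p_m/2$,
$$\mathbb E D^2\ge\min_{y\in\mathbb R}\sum_b\pi_m(b)\bigl(G_B(b)-y\bigr)^2\ge\frac{V_B}2.$$
Finally, $\varepsilon\le1/4$ gives $(1-\varepsilon)/8\ge1/11$. Summing over blocks completes the proof. ∎

### A.5 The Cost of Estimation

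**Lemma 5 (Estimates).** *For every epoch $m$ and action $i$:*

*(a) $\mathbb E[\widehat G_m(i)\mid\mathcal H_m]=\mathbb E\bigl[\sum_{B\in m}(G_B(i)-\langle\pi_m,G_B\rangle)\mid\mathcal H_m\bigr]$;*

*(b) $\mathbb E[\langle p_m,\widehat G_m^2\rangle\mid\mathcal H_m]\le N\,\mathbb E\bigl[\sum_{B\in m}(22V_B+56|B|)\mid\mathcal H_m\bigr]$;*

*(c) $\mathbb E[\,|\widehat G_m(i)-\widetilde G_m(i)|\mid\mathcal H_m]\le1/(\eta T)$.*

**Proof.** We drop the index $m$ from $p,\nu,\kappa$ and $u$. In duel mode, $\widehat G_m=0$. Condition on $\mathcal H_m$, on $b_m$, and on probe mode. Define the affine function $F_B(i)=G_B(i)-G_B(b_m)$.

*Part (a).* Given the history before a block $B$ of the epoch, (1) and Lemma 2(b) give
$$\mathbb E X_B(i)=\sum_a\nu(a)\kappa(i,a)F_B(a)=F_B(i).\tag{5}$$
Probe mode has probability $1/2$, which cancels the factor $2$ in $\widehat G_m$. Averaging over $b_m$ with (F1) and (F2) proves (a).

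*Part (b).* Given explorer $a$, (1) bounds the second moment of $\sum_{t\in B}\widehat g_t$ by $F_B(a)^2+2|B|/u(a)$. Also,
$$\sum_a\frac{p(a)}{u(a)}\le4\sum_a\max\{p(a),\nu(a)\}\le7.$$
Lemma 2(d) then gives
$$\mathbb E\langle p,X_B^2\rangle\le N\bigl(\langle p,F_B^2\rangle+14|B|\bigr).$$

Write $\sum_BX_B=\sum_BF_B+\sum_B(X_B-F_B)$. The first sum has at most $N$ terms, and we bound its square by Cauchy–Schwarz. By (5), the second is a sum of martingale differences. Hence
$$\mathbb E\Bigl\langle p,\Bigl(\sum_{B\in m}X_B\Bigr)^2\Bigr\rangle\le2N\,\mathbb E\sum_{B\in m}\bigl(2\langle p,F_B^2\rangle+14|B|\bigr).$$
Since $\pi_m\le\frac43p$, the average of $\langle p,F_B^2\rangle$ over $b_m$ is at most $\frac83V_B$. The factor $2$ in $\widehat G_m$ and the probability of probe mode multiply the bound by $4\cdot\frac12=2$. The result is $N\,\mathbb E\sum_{B\in m}(\frac{64}3V_B+56|B|)$, which proves (b).

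*Part (c).* Let $s=\gamma/N=12\eta L$, so that $sNH\le1/4$, and let $\zeta\in\{s,-s\}$. Given explorer $a$, we have $|\zeta\kappa(i,a)\widehat g_t|\le sN/\gamma=1$. Applying $e^x\le1+x+x^2$ and (1) in each round of $B$ gives
$$\mathbb E[e^{\zeta X_B(i)}\mid a]\le e^{y_a},\qquad y_a=\zeta\kappa(i,a)F_B(a)+\frac{2sH\kappa(i,a)^2}N.$$
Since $|F_B|\le2H$ and $|\kappa|\le N$, we have $|y_a|\le4sH|\kappa(i,a)|\le1$. By Lemma 2(b) and (c),
$$\mathbb E e^{\zeta X_B(i)}\le1+\sum_a\nu(a)(y_a+y_a^2)\le1+2sH+2sH+16s^2H^2N\le1+8sH.$$
This holds conditionally on the earlier blocks, and an epoch has at most $N$ blocks. Thus $\mathbb E\exp(s|\widehat G_m(i)|/2)\le2e^{8sHN}\le2e^2$. Using $y_+\le(2/s)e^{sy/2}$ and $e^{-L}\le1/(KT)$, we conclude that
$$\mathbb E\Bigl(|\widehat G_m(i)|-\frac1{6\eta}\Bigr)_+\le\frac{4e^2}s\,e^{-s/(12\eta)}=\frac{e^2}{3\eta L}\,e^{-L}\le\frac1{\eta T}.\qquad∎$$

### A.6 Proof of Theorem 1

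Fix an action $i^\star$ and a schedule with no block longer than $H$. Take expectations in Lemma 3 and apply Lemma 5. The terms $\langle\pi_m,G_B\rangle$ in Lemma 5(a) cancel, and there are at most $T$ epochs. Replacing $w_m$ by $p_m$ costs at most $2$ in total. Therefore
$$\mathbb E\sum_B\bigl(G_B(i^\star)-\langle p_{m(B)},G_B\rangle\bigr)\le\frac{\log K+2}\eta+176\,\eta N\mathcal V+448\,\eta NT+2.$$
Since $\lambda/11\ge176\,\eta N$, Lemma 4 cancels the term in $\mathcal V$. The expected regret on processed blocks is at most
$$\frac{\log K+2}\eta+(2448+12L)\,\eta NT+2.$$

Three contributions remain.

- The expected number of rounds before the first block is at most $4K/q+h$, and each costs at most $2$.
- A schedule with a long block has probability at most $1/T$, so it contributes at most $2$.
- The algorithm stops with probability at most $T(1-\varepsilon)^N\le Te^{-4L}\le1/T$, which also contributes at most $2$.

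Substituting $\eta$, and using $NH=O(nhL^2)$ and $nh=O(d+K/q)$, gives
$$\overline R_T=O\bigl(L\sqrt{NT}+L^2NH\bigr)=O\Bigl(L^{3/2}\sqrt{dT}+L^4\Bigl(d+\frac Kq\Bigr)\Bigr).$$
If $T\le K^4$, then $L=O(\log K)$. If $T>K^4$, the second term is $O(T^{1/4}\log^4T)=O(\sqrt T)$ and is absorbed by the first. ∎

## Appendix B: Proof of the Lower Bound for One Candidate

**Proof of Theorem 2.** Let $x_1$ and $x_2$ be the first two standard basis vectors, and let $x_i=0$ for $i>2$.

*The rewards.* We use the multi-scale random walk of Dekel et al. (2014). Put $\Lambda=\lfloor\log_2T\rfloor+1$ and $\sigma=1/(20\Lambda)$. Let $t^-$ be $t$ minus the largest power of two dividing $t$. Define $W_0=0$ and $W_t=W_{t^-}+\xi_t$, with independent $\xi_t\sim\mathcal N(0,\sigma^2)$.

Each $W_t$ is a sum of at most $\Lambda$ increments. The event $\mathcal E=\{\max_{t\le T}|W_t|\le1/4\}$ therefore fails with probability at most $2Te^{-12.5\Lambda}\le1/8$. Also, each round $s$ lies in at most $\Lambda$ of the intervals $(t^-,t]$ with $t\le T$, because intervals of equal length are disjoint.

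Choose $\chi$ uniformly from $\{1,2\}$, and set
$$\Delta=\frac\sigma{12}\sqrt{\frac K{\Lambda qT}}\le\frac14.$$
For $a\in\{1,2\}$, let $\theta_t(a)$ be $\frac12+W_t+\Delta\mathbf 1\{a=\chi\}$, clipped to $[0,1]$. Rewards are observed without noise. Action $\chi$ is optimal in every round. On $\mathcal E$, every other action loses at least $\Delta$ per round.

*Few changes of action.* Let $J_t$ be the last action in $\{1,2\}$ played up to round $t\ge1$, with $J_t=1$ if there is none. Put $J_0=0$. Let $A$ be the number of rounds in which action $1$ or $2$ is a challenger. Then
$$\mathbb E A\le\frac{2qT}{K-1}\le\frac{3qT}K.$$
Because $k=1$, at most one of these two actions can be played in any stretch of rounds in which neither is a challenger. There are at most $A+1$ such stretches. Hence $J_s\ne J_{s-1}$ in at most $2A+2$ rounds, and $\mathbb E(2A+2)\le8qT/K$.

*Little information.* Reveal $O_t=W_t+\Delta\mathbf 1\{J_t=\chi\}$ after round $t$, with $O_0=0$. Together with $I_t$, this determines $Y_t$. Given the past and $I_t$, the variable $O_t$ is Gaussian with variance $\sigma^2$ and mean
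$$O_{t^-}+\Delta\bigl(\mathbf 1\{J_t=\chi\}-\mathbf 1\{J_{t^-}=\chi\}\bigr).$$
The means under $\chi=1$ and $\chi=2$ coincide if $J_t=J_{t^-}$, and otherwise differ by at most $2\Delta$. The second case occurs in at most $\Lambda(2A+2)$ rounds. The challengers and the policy's decisions have the same conditional laws under both hypotheses. By the chain rule, the Kullback–Leibler divergence between the two transcripts is at most
$$\frac{2\Delta^2}{\sigma^2}\cdot\Lambda\cdot\frac{8qT}K=\frac19.$$

By Pinsker's inequality, their total variation distance is at most $1/4$. So with probability at least $3/8$, action $\chi$ is played at most $T/2$ times. With probability at least $1/4$, the event $\mathcal E$ holds as well. The expected regret against $\chi$ is therefore at least
$$\frac{\Delta T}8=\frac{\sqrt{TK/q}}{1920\,\Lambda^{3/2}}.$$
Some realization of $\chi$ and $W$ attains this value, and it defines an oblivious adversary. ∎

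## Appendix C: Proofs for Adaptive Adversaries

### C.1 Linear Regret Below the Threshold

**Proof of Theorem 3(a).** Give $8k$ *special* actions distinct standard basis vectors as features, and give all other actions the zero vector. Divide time into windows of length $\ell=\lfloor(K-k)/(8q)\rfloor$, so that $8k\le\ell\le T$. A special action has reward $1$ if it has not been played earlier in the current window, and reward $0$ otherwise. All rewards are zero in an incomplete final window.

Let $U$ be the number of distinct special actions played in a complete window. Each of them was active at the start of the window or was a challenger during it. Hence
$$\mathbb E U\le k+\ell\cdot\frac{8kq}{K-k}\le2k.$$
The learner earns exactly $U$ in the window. The special actions earn on average at least $\ell(1-U/(8k))$. The expected difference is at least $3\ell/4-2k\ge\ell/2$. Complete windows cover at least $T/2$ rounds, so the expected regret against some special action is at least $T/4$. ∎

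### C.2 Optimal Regret Above the Threshold

We work in the span of the vectors $z_i$. For $\omega\ge0$, write
$$\bar z(\omega)=\sum_i\omega(i)z_i,\qquad M(\omega)=\sum_i\omega(i)z_iz_i^\top.$$

We use the following $\ell_1$ sampling theorem of Cohen and Peng (2015). For any $y_1,\dots,y_K\in\mathbb R^n$, there are nonnegative Lewis weights $\ell_i$ with $\sum_i\ell_i\le n$ and the following property. Let $s_1,\dots,s_K$ have integer sum $S\ge C_0$ and satisfy $s_i\ge C_0\ell_i\log S$, where $C_0$ is an absolute constant. Draw $S$ indices independently with probabilities $s_i/S$, and let $c_i$ count the draws of $i$. With probability at least $2/3$, the sums $\sum_i(c_i/s_i)|\langle y_i,\vartheta\rangle|$ and $\sum_i|\langle y_i,\vartheta\rangle|$ agree within a factor $2$ for all $\vartheta$.

**Lemma 6 (One pool for all nearby distributions).** *For every positive probability vector $p$, there is a pool of $O(n\log n)$ actions with the following property. For every probability vector $p'$ with $|p'-p|\le p/8$ entrywise, some distribution $\pi$ on the pool satisfies $\bar z(\pi)=\bar z(p')$ and $M(\pi)\succeq M(p')/9$.*

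**Proof.** Apply the sampling theorem to $y_i=p(i)z_i$, and put $\omega(i)=p(i)c_i/s_i$. The leverage scores $p(i)z_i^\top M(p)^{-1}z_i$ sum to at most $n$. With $S=O(n\log n)$, we can therefore also make each $s_i$ exceed its leverage score by a large constant times $\log n$. The matrix Chernoff bound (Tropp, 2012) then gives $M(\omega)\succeq M(p)/2$ with probability at least $2/3$. Fix an $\omega$ for which both conclusions hold.

Let $Z(\omega)=\{\sum_i\omega(i)f(i)z_i:\|f\|_\infty\le1\}$. The support function of this convex set is $\sum_i\omega(i)|\langle z_i,\vartheta\rangle|$, so
$$\tfrac12Z(p)\subseteq Z(\omega)\subseteq2Z(p).$$
In particular, $\bar z(\omega)/2\in Z(p)$. Hence $\bar z(p)-\bar z(\omega)/2$ is a nonnegative combination of the $z_i$. By Carathéodory's theorem for cones, it equals $\bar z(\omega^\circ)$ for some $\omega^\circ\ge0$ supported on at most $n$ actions. The pool is the union of the supports of $\omega$ and $\omega^\circ$.

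Given $p'$, we have $\bar z(p')-\bar z(p)\in Z(p)/8\subseteq Z(\omega)/4$. Write this vector as $\frac14\sum_i\omega(i)f(i)z_i$ with $\|f\|_\infty\le1$, and set
$$\pi=\omega^\circ+\omega\cdot\bigl(\tfrac12+\tfrac14f\bigr).$$
Then $\pi\ge\omega/4$ and $\bar z(\pi)=\bar z(p')$. The last coordinate of this identity gives $|\pi|=1$. Finally, $M(\pi)\succeq M(p)/8\succeq M(p')/9$. ∎

**Proof of Theorem 3(b).** We run the exponential-weights method of Bubeck et al. (2012) on slowly changing pools. Let $\nu^\circ$ be a distribution with $z_i^\top M(\nu^\circ)^{-1}z_i\le n$ for all $i$ (Kiefer and Wolfowitz, 1960). In this proof, the parameters are
$$\tau=\Bigl\lceil\frac{2LK}q\Bigr\rceil,\qquad\eta=\min\Bigl\{\frac1{\sqrt{nT}},\frac1{1080nL},\frac1{240\tau L}\Bigr\},\qquad s=60\eta L,\qquad\gamma=9ns\le\frac12.$$
Define $w_t\propto\exp(\eta\sum_{t'<t}\widehat r_{t'})$ and $p_t=(1-\gamma)w_t+\gamma\nu^\circ$, with the estimates $\widehat r_t$ given below.

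*An ideal policy.* We first ignore the access restriction. Divide time into periods of $\tau$ rounds. In the first period, play arbitrarily and set $\widehat r_t=0$. In a later round $t$, let $\bar p$ be the value of $p$ at the start of the previous period. If $|p_t-\bar p|\le\bar p/8$ fails, stop, and set $\widehat r=0$ from then on. Otherwise play from a distribution $\pi_t$ obtained by one of two methods, fixed in advance.

1. Use the pool of Lemma 6 for $\bar p$, and let $\pi_t$ be the distribution it provides for $p'=p_t$.
2. Read successive unused entries $a$ from a private list of independent samples from $\bar p$. Accept each with probability $8p_t(a)/(9\bar p(a))$, and play the first accepted entry. Unread entries are independent of the history, so $\pi_t=p_t$.

In both cases, $\bar z(\pi_t)=\bar z(p_t)$ and $M(\pi_t)\succeq M(p_t)/9$. The estimate $\widehat r_t(i)=z_i^\top M(\pi_t)^{-1}z_{I_t}Y_t$ is conditionally unbiased. It satisfies
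$$|\widehat r_t(i)|\le\frac{9n}\gamma=\frac1s,\qquad\mathbb E\,\widehat r_t(i)^2\le z_i^\top M(\pi_t)^{-1}z_i\le\frac1s,\qquad\mathbb E\langle w_t,\widehat r_t^{\,2}\rangle\le18n.$$
The expected reward under $\pi_t$ equals that under $p_t$. The standard exponential-weights inequality thus bounds the regret before stopping by
$$2\tau+\frac{\log K}\eta+18\eta nT+2\gamma T.\tag{6}$$

*Stopping is unlikely.* The bounds on $\widehat r_t$ give $\mathbb E\exp(\pm s\widehat r_t(i))\le1+2s$ conditionally on the past. Since $4s\tau\le1$, a sum $\Sigma$ of at most $2\tau$ consecutive estimates of one action satisfies $\mathbb E e^{s|\Sigma|}\le2e$. Therefore
$$\mathbb P(\eta|\Sigma|>1/20)\le2e\cdot e^{-3L}.$$
If $\eta|\Sigma|\le1/20$ for every action, each weight has changed by a factor between $e^{-1/10}$ and $e^{1/10}$, and the test is passed. A union bound over actions and rounds shows that the policy stops with probability at most $1/T$.

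*Respecting the access restriction.* The pool for a period is determined at the start of the previous period. In method 2, we take it to be the first $4\tau$ entries of the list. During the previous period, retain each pool member as soon as it is a candidate. This requires room for two pools, that is, $O(d\log(2d))$ actions in method 1 or $O(LK/q)$ actions in method 2. We use whichever method fits.

A given action fails to appear within a period with probability at most $(1-q/K)^\tau\le e^{-2L}$. So some pool is incomplete with probability at most $KTe^{-2L}\le1/T$. In method 2, each entry is accepted with conditional probability exactly $8/9$. By Hoeffding's inequality, $4\tau$ entries yield fewer than $\tau$ acceptances with probability at most $e^{-3\tau}\le T^{-2}$. The resulting $(k,q)$-policy thus agrees with the ideal policy except with probability $2/T$.

All failure events together add at most $6$ to (6). Hence
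$$\overline R_T=O\bigl(L\sqrt{nT}+nL^2+\tau L^2\bigr).$$
If $T\ge nL^2$, the second term is dominated by the first. Otherwise $\overline R_T\le2T\le2L\sqrt{nT}$. Since $\tau=O(LK/q)$, the claimed bound follows. ∎
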